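# Propagate Distributional Uncertainty with Finite Memory: The Case of Coercive Stage-Additive Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many numbers, besides center and radius, are needed to describe exactly the image of an Optimal Transport ambiguity set under a matrix $A$. For radial Euclidean costs, the propagation theorem of Aolaritei, Lanzetti, and Dörfler involves only the Gramian $AA^\top$. We determine how far this extends among costs $c(x_1)+\dots+c(x_t)$, where $c\ge0$ is finite, lower semi-continuous, coercive, zero at the origin, and possibly nonconvex. If the convex conjugate of $c$ is a polynomial, a polynomial Gramian of size independent of $t$ describes the image exactly, for matrices of any rank. Otherwise, in output dimension $m\ge2$, every description that is continuous in $A$ needs at least $mt$ numbers. For scalar stages, this is the size of $A$ itself. Among Wasserstein balls with Euclidean stage norm, bounded descriptions thus exist for $m\geq 2$ exactly at the orders $p=2,\frac43,\frac65,\dots$. For the other orders, no norms uniformly equivalent to the $\ell_p$ norms admit them. For linear systems, the polynomial case gives a finite-dimensional Lyapunov recursion.

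## I. Introduction

A stochastic linear system maps a long noise trajectory to a state of fixed dimension. When the noise distribution is only known to lie in an Optimal Transport (OT) ambiguity set, one would like to describe the possible state distributions exactly, by an object that does not grow with time.

Aolaritei, Lanzetti, and Dörfler [1, Theorem 2] proved that a full row-rank matrix $A$ maps an OT ambiguity set with orthomonotone cost $C$ onto the one with cost $C\circ A^\dagger$. For other matrices they obtained an inclusion. In dimension at least two, orthomonotone costs are nondecreasing functions of the Euclidean norm [2], so their propagated cost depends only on $AA^\top$. Related results cover nonlinear maps [3], scalar linear outputs under arbitrary norms [4, Proposition 1], and bounds for scalar Lipschitz outputs [5].

We call the number of continuous parameters needed to describe the propagated set, besides its center and radius, the *memory* of the cost. We prove three results.

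- *Classification.* For coercive stage-additive costs and output dimension $m\ge2$, the memory is bounded in the horizon $t$ if and only if the stage cost has a polynomial conjugate. We then give the propagated set in closed form, and the exact memory for large $t$. Otherwise the memory is at least $mt$; see Theorem 3.
- *Robustness.* If $m\ge2$ and $p/(p-1)$ is not an even integer, all norms uniformly equivalent to the $\ell_p$ norms have unbounded memory, whether additive or not; see Theorem 5.
- *Dynamics.* Costs with polynomial conjugate propagate through linear systems by a linear recursion of fixed order; see Proposition 6.

The closed form follows from standard convex duality, and the main work lies in the lower bounds. Their closest precedent is in subspace sketching. There, the function $\xi\mapsto\|A^\top\xi\|_q$ is known to be exactly compressible for even $q$ [6, Remark 3.15]. For other finite $q$, the number of bits needed to approximate it diverges as the error vanishes [7, Theorem 1.2]. The special role of even exponents is therefore not new. Our classification goes beyond powers to nonhomogeneous, nonconvex, and vector stage costs, and it gives exact parameter counts for scalar stages. The question is modeled on the Pitman–Koopman–Darmois theory of sufficient statistics [8].

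### A. Mathematical Preliminaries and Notation

We write $\mathcal P(\mathbb R^d)$ for the Borel probability distributions on $\mathbb R^d$, $A_\#\mathbb P$ for the law of $Ax$ when $x\sim\mathbb P$, and $\Gamma(\mathbb P,\mathbb Q)$ for the set of couplings. The convex conjugate of $f$ is
$$f^*(\xi)=\sup_x\ \xi^\top x-f(x).$$
Polynomials are real-valued, so a conjugate that takes the value $+\infty$ is not a polynomial. Standard facts on conjugates can be found in [9].

## II. Capture Distributional Uncertainty along Trajectories

### A. Ambiguity Sets with Stage-Additive Costs

Given a lower semi-continuous cost $C:\mathbb R^d\to[0,\infty]$ and a radius $\varepsilon>0$, set
$$\mathbb B^C_\varepsilon(\mathbb P)=\Big\{\mathbb Q\in\mathcal P(\mathbb R^d):\inf_{\gamma\in\Gamma(\mathbb P,\mathbb Q)}\int C(x'-x)\,\mathrm d\gamma(x,x')\le\varepsilon\Big\}.$$

**Definition 1.** A cost $c:\mathbb R^r\to[0,\infty)$ is *admissible* if it is lower semi-continuous, $c(0)=0$, and $c(x)\to\infty$ as $\|x\|\to\infty$. A *profile* is a nondecreasing lower semi-continuous function $\psi:[0,\infty)\to[0,\infty)$, extended by $\psi(\infty)=\infty$. It is *strict* if it is strictly increasing and unbounded on $[0,\infty)$, with $\psi(0)=0$.

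On trajectories $x=(x_1,\dots,x_t)\in\mathbb R^{rt}$, we consider the costs $\psi\circ C$ with
$$C(x)=\sum_{k=1}^t c(x_k).\tag{1}$$
If $c$ is admissible, so is $C$. The choice $r=1$, $c(s)=s^2$ yields all the costs of [1, Theorem 2] in dimension at least two.

### B. The Image Cost

For $A\in\mathbb R^{m\times d}$, let
$$C_A(y)=\inf\{C(x):Ax=y\},$$
which is $+\infty$ outside $\operatorname{Range}(A)$. The next lemma adapts the lifting argument of [1], [3]. We use it as a tool and claim no novelty for it.

**Lemma 1.** Let $C$ be any admissible cost on $\mathbb R^d$, and let $\psi$ be a profile. The infimum defining $C_A$ is attained on $\operatorname{Range}(A)$, the sublevel sets of $C_A$ are compact, and $C_A^*=C^*\circ A^\top$. Moreover, for every $\mathbb P\in\mathcal P(\mathbb R^d)$,
$$A_\#\mathbb B_\varepsilon^{\psi\circ C}(\mathbb P)=\mathbb B_\varepsilon^{\psi\circ C_A}(A_\#\mathbb P).\tag{2}$$

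*Proof.* See Appendix B. ∎

## III. Propagate Distributional Uncertainty with Finite Memory

### A. Direct Approaches and their Limits

Outside the radial case, the pseudoinverse formula can miss distributions that belong to the image.

**Example 1.** Let $C(x)=|x_1|^{4/3}+|x_2|^{4/3}$ and $A=[1\ \ 2]$. Then $C_A(1)=17^{-1/3}<0.39$, while $C(A^\dagger1)>0.41$. For $\varepsilon=0.4$, the distribution $\delta_1$ lies in $A_\#\mathbb B^C_\varepsilon(\delta_0)$ but not in $\mathbb B^{C\circ A^\dagger}_\varepsilon(\delta_0)$.

Identity (2) is exact, but $C_A$ is defined by an optimization problem that grows with the horizon.

**Example 2.** Let $C=\|\cdot\|_1$ and $A=[a_1\cdots a_t]$. Then $C_A$ is the gauge of $\operatorname{conv}\{\pm a_1,\dots,\pm a_t\}$, which can have $2t$ vertices already in the plane.

To decide whether such growth can be avoided, we allow arbitrary continuous encodings of $A$.

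**Definition 2.** Fix $\varepsilon>0$. A continuous map $S:\mathbb R^{m\times d}\to\mathbb R^N$ is a *summary* for the cost $\psi\circ C$ if the set $A_\#\mathbb B^{\psi\circ C}_\varepsilon(\mathbb P)$ depends on the pair $(A,\mathbb P)$ only through $(S(A),A_\#\mathbb P)$. The *memory* $N_m(\psi\circ C)$ is the least $N$ for which a summary exists.

Some regularity of $S$ is necessary, since a discontinuous map can store a matrix in one real number. Nothing is required of the rule that reconstructs the set. The memory does not count the storage of the center.

**Lemma 2.** Let $C$ be admissible and $\psi$ strict. A continuous map $S$ is a summary if and only if $S(A)=S(B)$ implies $C_A=C_B$. In particular, the memory does not depend on $\varepsilon$.

*Proof.* See Appendix C. ∎

### B. Propagation via Linear Transformations

Write $A=[A_1\cdots A_t]$ with $A_k\in\mathbb R^{m\times r}$, and define
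$$\Pi_A(\xi)=\sum_{k=1}^t c^*(A_k^\top\xi).$$
When $c^*$ is a polynomial, let $J$ be the set of degrees of its nonzero homogeneous parts. Then $\Pi_A$ lies in the space $V$ of polynomials on $\mathbb R^m$ whose monomials have degrees in $J$. The dimension of $V$ is
$$n=\sum_{j\in J}\binom{m+j-1}{j}.$$

**Theorem 3 (Linear transformations).** Let $c$ be admissible on $\mathbb R^r$, let $C$ be given by (1), and let $\psi$ be a profile.

(i) Suppose that $c^*$ is a polynomial. Then, for every $\mathbb P\in\mathcal P(\mathbb R^{rt})$ and every $A\in\mathbb R^{m\times rt}$, of any rank,
$$A_\#\mathbb B^{\psi\circ C}_\varepsilon(\mathbb P)=\mathbb B_\varepsilon^{\psi\circ\Pi_A^*}(A_\#\mathbb P).\tag{3}$$
Moreover, $N_m(\psi\circ C)\le n$ for all $t$, with equality if $\psi$ is strict and $t\ge n$.

(ii) Suppose that $c^*$ is not a polynomial, $\psi$ is strict, and $m\ge2$. Then, for all $t$,
$$mt\le N_m(\psi\circ C)\le mrt.\tag{4}$$
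In particular, the memory equals $mt$ when $r=1$.

*Proof.* See Appendix D. ∎

Thus, for scalar stages and under the conditions on $\psi$ and $m$ in (ii), either finitely many coefficients suffice at all horizons or the matrix cannot be compressed by even one parameter.

**Remark.** For $c(s)=s^2$, we have $\Pi_A(\xi)=\frac14\xi^\top AA^\top\xi$. Its conjugate equals $\|A^\dagger y\|_2^2$ on $\operatorname{Range}(A)$ and $+\infty$ elsewhere. So (3) recovers [1, Theorem 2] for radial costs, and replaces its inclusion by an identity. For strict profiles and $t\ge m(m+1)/2$, the Gramian is a summary of minimal size.

**Corollary 4 (Wasserstein balls).** Let $m\ge2$, let $\psi$ be strict, and let $C$ be given by (1).

(i) For $c=\|\cdot\|_2^p$ with $p>0$, the memory is bounded in $t$ if and only if $p=2k/(2k-1)$ for an integer $k\ge1$. It then equals $\binom{m+2k-1}{2k}$ for all large $t$.

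(ii) For $c=\|\cdot\|^2$, with any norm on $\mathbb R^r$, the memory is bounded in $t$ if and only if the norm comes from an inner product.

*Proof.* For $p\le1$, the conjugate of $\|\cdot\|^p$ takes infinite values. For $p>1$, it is a positive multiple of $\|\cdot\|_*^q$, where $q=p/(p-1)$ and $\|\cdot\|_*$ is the dual norm. Now $\|\cdot\|_2^q$ is a polynomial exactly when $q$ is an even integer, and $\|\cdot\|_*^2$ is a polynomial exactly when it is a quadratic form. Apply Theorem 3. ∎

**Example 3.** Let $m=2$, $r=1$, $t\ge8$, and $\psi(s)=s$. The memory of $c(s)=|s|^p$ is $3$, $5$, and $7$ for $p=2,\frac43,\frac65$, respectively. It is $2t$ for $p=1,\frac32,4$, and also for the Huber cost and for $\log(1+|s|)$. The cost with conjugate $\xi^2+\xi^4$ has memory $8$. It is quadratic to leading order near zero and grows like $|s|^{4/3}$, so its ambiguity sets contain distributions of infinite variance.

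### C. Propagation with Non-Additive Costs

One might hope to escape (4) by giving up additivity and accepting a constant-factor change in the cost. For the $\ell_p$ norms, this does not restore bounded memory.

**Theorem 5 (Equivalent norms).** Let $m\ge2$, let $\psi$ be strict, and let $p\in[1,\infty]\setminus\{2,\frac43,\frac65,\dots\}$. Suppose that norms $\|\cdot\|_{(d)}$ on $\mathbb R^d$ satisfy
$$\|x\|_p\le\|x\|_{(d)}\le K\|x\|_p,$$
with $K$ independent of $d$. Then $N_m(\psi\circ\|\cdot\|_{(d)})\to\infty$ as $d\to\infty$.

*Proof.* See Appendix E. ∎

For the excluded values of $p$, the $\ell_p$ norms themselves have bounded memory by Theorem 3(i).

## IV. Stochastic Linear Control Systems

Consider the closed-loop system
$$x_{t+1}=F_tx_t+u_t+D_tw_t,\qquad x_t\in\mathbb R^m,\quad w_t\in\mathbb R^r,$$
with deterministic matrices, initial state, and feedforward terms $u_t$. The noises are independent, with laws in $\mathbb B^c_\varepsilon(\widehat{\mathbb P})$. Let $\widehat{\mathbb P}_t$ be the law of $x_t$ when every noise has law $\widehat{\mathbb P}$. The following result extends the quadratic case [1, Proposition 4].

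**Proposition 6.** Let $c$ be admissible with polynomial conjugate, let $t\ge1$, and let $C$ be given by (1).

(i) Define polynomials in $V$ by
$$\Pi_0=0,\qquad\Pi_{k+1}(\xi)=\Pi_k(F_k^\top\xi)+c^*(D_k^\top\xi).\tag{5}$$
The dynamics map $\mathbb B^C_{t\varepsilon}(\widehat{\mathbb P}^{\otimes t})$ onto $\mathbb B^{\Pi_t^*}_{t\varepsilon}(\widehat{\mathbb P}_t)$, and this set contains the law of $x_t$.

(ii) If $\widehat{\mathbb P}$ has a finite first moment, the worst-case expectation of a finite maximum $\max_i(a_i^\top x+b_i)$ over that set equals
$$\inf_{\lambda>0}\ \lambda t\varepsilon+\mathbb E_{\widehat{\mathbb P}_t}\Big[\max_i\big(a_i^\top x+b_i+\lambda\Pi_t(a_i/\lambda)\big)\Big].$$

(iii) Suppose that $F_k=F$ and $D_k=D$ for all $k$, and that the spectral radius of $F$ is less than some $\rho<1$. Then the equation
$$\Pi(\xi)=\rho\,\Pi\Big(\frac{F^\top\xi}{\rho}\Big)+(1-\rho)\,c^*\Big(\frac{D^\top\xi}{1-\rho}\Big)\tag{6}$$
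has a unique solution in $V$, and the law of $x_t$ lies in $\mathbb B^{\Pi^*}_\varepsilon(\widehat{\mathbb P}_t)$ for all $t$.

*Proof.* See Appendix F. ∎

Equations (5) and (6) are linear in $n$ coefficients. By (ii), these worst-case expectations can be evaluated without computing $\Pi_t^*$. Part (iii), which borrows the geometric weighting used for invariant ellipsoids [10], gives an outer bound whose cost and radius are both constant in time.

Taking $F_k=I$ and varying $D_k$ produces every block matrix. So, for $m\ge2$, Theorem 3(ii) rules out a continuous fixed-order analogue of (5), exact for all time-varying systems, for every other admissible stage cost.

## V. Future Work

Our lower bounds concern exact descriptions valid for all matrices. We have not determined the memory of approximate descriptions for general costs, or the exact value in (4) when $r>1$. Noncoercive stage costs and general non-additive costs also remain to be classified.

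## Appendix

### A. Technical Preliminaries

We use the following known results.

- **(F1)** Optimal couplings exist for lower semi-continuous costs with values in $[0,\infty]$ [11, Theorem 4.1].
- **(F2)** A Borel subset of $\mathbb R^m\times\mathbb R^d$ with compact sections over $\mathbb R^m$ contains the graph of a Borel map defined on its projection [12, Theorem 18.18].
- **(F3)** If a nonempty open subset of $\mathbb R^\nu$ injects continuously into $\mathbb R^N$, then $N\ge\nu$ (invariance of domain). If $N<\nu$, every continuous map from a sphere in $\mathbb R^\nu$ to $\mathbb R^N$ identifies two antipodal points (Borsuk–Ulam).
- **(F4)** Fix $q\in[1,\infty]$, $K\ge1$, $t\in\mathbb N$, and $\eta>0$. For all large $d$, every norm on $\mathbb R^d$ with $K^{-1}\|\cdot\|_q\le\|\cdot\|\le\|\cdot\|_q$ admits a linear map $T:\mathbb R^t\to\mathbb R^d$ with $\|z\|_q\le\|Tz\|\le(1+\eta)\|z\|_q$ for all $z$. This is the finite-dimensional Krivine theorem [13]. The cases $q=1,\infty$ go back to the blocking argument of [14].

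For $m\ge2$, fix pairwise nonparallel unit vectors $\bar a_1,\dots,\bar a_t\in\mathbb R^m$, and let
$$U_t=\{[a_1\cdots a_t]:\|a_k-\bar a_k\|_2<\delta\text{ for all }k\}\subset\mathbb R^{m\times t}.$$
We take $\delta\in(0,1)$ so small that:

- the $2t$ balls of radius $\delta$ around the points $\pm\bar a_k$ are disjoint;
- every matrix in $U_t$ has pairwise nonparallel columns;
- on $U_t$, we have $\bar a_k^\top a_k>|\bar a_k^\top a_l|$ whenever $l\ne k$.

By the last property, the vertices of $K_A=\operatorname{conv}\{\pm a_1,\dots,\pm a_t\}$ are exactly the points $\pm a_k$. By the first, $A\mapsto K_A$ is then injective on $U_t$.

The next three lemmas supply the injective families behind the lower bounds.

**Lemma 7.** Let $g$ be admissible on $\mathbb R$, with $g(s_i)\le s_i$ along some sequence $s_i\to\infty$. Set $G(x)=\sum_{k=1}^tg(x_k)$. Then $A\mapsto G_A$ is injective on $U_t$.

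*Proof.* Suppose that $G_A=G_B$. By symmetry, it suffices to prove $K_A\subseteq K_B$. Assume that $a_k\notin K_B$ for some $k$. Separation gives a vector $z$ with $\kappa:=z^\top a_k>1$ and $|z^\top b_l|\le1$ for all $l$.

For every $s\in\mathbb R$, we have $G_B(sa_k)=G_A(sa_k)\le g(s)$. By Lemma 1, there is $x\in\mathbb R^t$ with $Bx=sa_k$ and $G(x)\le g(s)$. Pairing $Bx=sa_k$ with $z$, we obtain
$$\sum_l|x_l|\ge\kappa|s|,\qquad\sum_lg(x_l)\le g(s).\tag{7}$$

Define the finite nondecreasing function $\Lambda(E)=\max\{|s|:g(s)\le E\}$. For $1\le E_0\le E$, set
$$M(E_0,E)=\sup_{E_0\le E'\le E}\frac{\Lambda(E')}{E'}<\infty.$$
Apply (7) to a point $s$ attaining $\Lambda(E)$. If $g(x_l)<E_0$, then $|x_l|\le\Lambda(E_0)$. Otherwise, $|x_l|\le M(E_0,E)g(x_l)$. Summing over $l$ gives
$$\kappa\frac{\Lambda(E)}E\le\frac{t\Lambda(E_0)}E+M(E_0,E).\tag{8}$$

Setting $E_0=1$ and taking suprema yields $(\kappa-1)M(1,E)\le t\Lambda(1)$ for all $E\geq1$. Hence $L=\limsup_{E\to\infty}\Lambda(E)/E$ is finite. Letting $E\to\infty$ and then $E_0\to\infty$ in (8) gives $\kappa L\le L$, so $L=0$. This contradicts $\Lambda(s_i)\ge s_i$. ∎

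The differencing step in the next proof is classical, from the Darmois–Skitovich theorem [15] and the theory of ridge functions [16].

**Lemma 8.** Let $f:\mathbb R\to\mathbb R$ be continuous and not a polynomial of degree less than $2t$. Then the function $\xi\mapsto\sum_kf(a_k^\top\xi)$ determines $A\in U_t$.

*Proof.* Suppose that $A,B\in U_t$ give the same function, and fix $k$. At most one column of $B$ is parallel to $a_k$. Write it as $\lambda a_k$, and put $\lambda=0$ if there is none. Let $h(s)=f(s)-f(\lambda s)$. Then $h(a_k^\top\xi)$ is a constant plus at most $2t-1$ terms $\pm f(v_i^\top\xi)$, with no $v_i$ parallel to $a_k$.

Choose $z_i$ with $v_i^\top z_i=0$ and $a_k^\top z_i=1$. Taking a difference in $\xi$ with step $\tau z_i$ removes the $i$-th term. It replaces $h$ by $\Delta_\tau h=h(\cdot+\tau)-h$. Doing this for all $i$, and differencing further to remove any constant, gives $\Delta_\tau^{2t}h=0$ for all $\tau$.

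Every mollification of $h$ therefore has vanishing derivative of order $2t$, so $h$ is a polynomial of degree less than $2t$. Since $h(0)=0$, we can write $h(s)=\sum_{j=1}^{2t-1}h_js^j$.

Suppose that $|\lambda|\ne1$, and set
$$R(s)=\sum_{j=1}^{2t-1}\frac{h_j}{1-\lambda^j}s^j.$$
Then $(f-R)(s)=(f-R)(\lambda s)$. Iterating toward the origin and using continuity shows that $f-R$ is constant, contrary to the hypothesis. So $a_k$ or $-a_k$ is a column of $B$. The disjointness of the balls defining $U_t$ forces $a_k=b_k$. ∎

**Lemma 9.** Let $f:\mathbb R\to\mathbb R$ be continuous, of at most polynomial growth, and not a polynomial. There are numbers $\beta_1,\dots,\beta_t>0$ and nonempty open intervals $I_1,\dots,I_t$ such that the function
$$s\mapsto\sum_{k=1}^t\omega_kf(\beta_ks+\alpha_k)$$
determines the parameters $\omega_k>0$ and $\alpha_k\in I_k$.

*Proof.* Let $\widehat f$ be the Fourier transform of $f$ as a tempered distribution. Since $f$ is not a polynomial, the set $Z=\operatorname{supp}\widehat f\setminus\{0\}$ is nonempty. For two choices of parameters, put
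$$f_k(s)=\omega_kf(s+\alpha_k)-\omega_k'f(s+\alpha_k'),\qquad E_k(\zeta)=\omega_ke^{\mathrm i\alpha_k\zeta}-\omega_k'e^{\mathrm i\alpha_k'\zeta}.$$
Then $\widehat f_k=E_k\widehat f$. Suppose that $\sum_kf_k(\beta_ks)=0$ for all $s$. We use the following fact: if $E$ is smooth and $E\widehat f$ vanishes near a point of $Z$, then $E$ vanishes at that point.

If $Z$ is uncountable, take $\beta_k=1$ and $I_k=(k,k+1)$. The entire function $\sum_kE_k$ vanishes on $Z$, hence identically. Exponentials with distinct frequencies are linearly independent and the intervals are disjoint, so the two choices agree.

If $Z$ is at most countable, fix $\zeta_0\in Z$ and take $I_k=(0,1/|\zeta_0|)$. Choose the $\beta_k$ so that $\beta_k\zeta_0\notin\beta_lZ$ whenever $l\ne k$. This excludes only countably many ratios $\beta_k/\beta_l$.

For $l\ne k$, the transform of $f_l(\beta_l\,\cdot)$ is supported in the closed set $\beta_l\operatorname{supp}\widehat f$, which misses $\beta_k\zeta_0$. Hence the transform of $f_k(\beta_k\,\cdot)$ vanishes near $\beta_k\zeta_0$, and $\widehat f_k$ vanishes near $\zeta_0$. So $E_k(\zeta_0)=0$. Comparing moduli and arguments gives $\omega_k=\omega_k'$ and $\alpha_k=\alpha_k'$. ∎

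### B. Proof of Lemma 1

The sublevel sets of $C$ are compact. So the infimum is attained on $\operatorname{Range}(A)$, and $\{C_A\le E\}=A\{C\le E\}$ is compact. Also,
$$C_A^*(\xi)=\sup_x\ \xi^\top Ax-C(x)=C^*(A^\top\xi).$$
Each sublevel set of $\psi\circ C_A$ is empty, a sublevel set of $C_A$, or $\operatorname{Range}(A)$. Hence $\psi\circ C_A$ is lower semi-continuous, as is $\psi\circ C$, and (F1) applies to both.

Let $\mathbb Q\in\mathbb B^{\psi\circ C}_\varepsilon(\mathbb P)$, with optimal coupling $(X,X')$. Since $C_A(AX'-AX)\le C(X'-X)$, the coupling $(AX,AX')$ proves the inclusion "$\subseteq$" in (2).

Conversely, let $\mathbb Q'\in\mathbb B_\varepsilon^{\psi\circ C_A}(A_\#\mathbb P)$. Draw $X\sim\mathbb P$, and draw $Y'$ from the conditional law, given $AX$, of an optimal coupling of $A_\#\mathbb P$ and $\mathbb Q'$. The cost is finite, so $Y'-AX\in\operatorname{Range}(A)$ almost surely.

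The set $\{(y,x):Ax=y,\ C(x)=C_A(y)\}$ is Borel with compact sections. By (F2), it contains the graph of a Borel map $\sigma$ on $\operatorname{Range}(A)$. Set $X'=X+\sigma(Y'-AX)$. Then $AX'=Y'\sim\mathbb Q'$, and
$$\mathbb E\,\psi(C(X'-X))=\mathbb E\,\psi(C_A(Y'-AX))\le\varepsilon.$$
This proves the reverse inclusion. ∎

### C. Proof of Lemma 2

The "if" direction follows from (2), for any profile. For the converse, let $S$ be a summary with $S(A)=S(B)$. Write $f_A=\psi\circ C_A$ and $f_B=\psi\circ C_B$. Taking $\mathbb P=\delta_0$ in (2) gives
$$\{\mathbb Q:\mathbb E_{\mathbb Q}f_A\le\varepsilon\}=\{\mathbb Q:\mathbb E_{\mathbb Q}f_B\le\varepsilon\}.$$
Since $f_A(0)=0$, the largest $\theta\in[0,1]$ for which $(1-\theta)\delta_0+\theta\delta_y$ belongs to this set is $\varepsilon/\max\{f_A(y),\varepsilon\}$. Thus $\max\{f_A,\varepsilon\}=\max\{f_B,\varepsilon\}$. In particular, $A$ and $B$ have the same range. If it is $\{0\}$, we are done.

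Otherwise, since $C_A$ has compact sublevel sets and $\psi$ is unbounded, there is $z$ with $\varepsilon<f_A(z)=f_B(z)<\infty$. For $y$ with $f_A(y)\le\varepsilon$, the largest $\theta$ for which $(1-\theta)\delta_y+\theta\delta_z$ belongs to the set is
$$1-\frac{f_A(z)-\varepsilon}{f_A(z)-f_A(y)}.$$
The same formula holds for $B$, so $f_A(y)=f_B(y)$. Hence $f_A=f_B$ everywhere, and the injectivity of $\psi$ gives $C_A=C_B$. ∎

### D. Proof of Theorem 3

Write $\phi=c^*$, and note that $\phi\ge0$ and $\phi(0)=0$. By Lemma 1, $C_A^*=\Pi_A$.

For strict $\psi$, Lemma 2 and (F3) reduce each lower bound to an injectivity statement. To prove $N_m(\psi\circ C)\ge\nu$, it suffices to parametrize matrices $A$ continuously by a nonempty open subset of $\mathbb R^\nu$ so that $C_A$, or just $\Pi_A$, determines the parameter.

**Step 1:** We prove (3) and the upper bound in (i).

We first check that $c$ is convex, a known consequence of the differentiability of its conjugate [17]. The convex function $c^{**}$ is finite, since $0\le c^{**}\le c$. Given $x$, choose $\xi\in\partial c^{**}(x)$. Then
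$$x=\nabla\phi(\xi),\qquad c^{**}(x)=\xi^\top x-\phi(\xi).$$
Fenchel's inequality gives
$$c(z)-\xi^\top z\ge\|z\|_2-\max_{\|\zeta-\xi\|_2\le1}\phi(\zeta),$$
so the supremum defining $\phi(\xi)$ is attained. Any maximizer is a subgradient of $\phi$ at $\xi$, and therefore equals $x$. Hence $c(x)=\xi^\top x-\phi(\xi)=c^{**}(x)$.

It follows that $C_A$ is convex. It is also proper and lower semi-continuous, so $C_A=C_A^{**}=\Pi_A^*$, and (3) follows from (2). The $n$ coefficients of $\Pi_A$ are continuous in $A$, so they form a summary.

**Step 2:** We prove the lower bound in (i).

Let $\phi_j$, $j\in J$, be the homogeneous parts of $\phi$. Choose $v\in\mathbb R^r$ with $\phi_j(v)\ne0$ for all $j\in J$. A block $av^\top$, with $a\in\mathbb R^m$, contributes to $\Pi_A$ the polynomial
$$\Phi(a):\ \xi\mapsto\sum_{j\in J}\phi_j(v)(a^\top\xi)^j.$$
Suppose that a linear functional $L$ on $V$ annihilates all directional derivatives of $\Phi$ at all points. Then $L\circ\Phi$ is constant, and it is zero because $\Phi(0)=0$. Separating degrees in $a$ shows that $L$ annihilates every $(a^\top\xi)^j$ with $j\in J$. These powers span $V$ by polarization, so $L=0$.

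We can therefore choose $a_k,z_k\in\mathbb R^m$, for $k\le n$, such that the derivatives $D\Phi(a_k)z_k$ form a basis of $V$. Set $A_k=(a_k+\tau_kz_k)v^\top$ for $k\le n$, and $A_k=0$ for $n<k\le t$. By the inverse function theorem, $\Pi_A$ determines $\tau$ in a neighborhood of $0\in\mathbb R^n$. This proves (i).

For (ii), the upper bound holds because $S(A)=A$ is a summary. Steps 3–5 prove the lower bound in three exhaustive cases.

**Step 3:** Suppose that $\phi(v)=\infty$ for some $v$.

Then $v\ne0$, and $g(s)=\min\{c(x):v^\top x=s\}$ is admissible by Lemma 1. Choose $x_i$ with $v^\top x_i-c(x_i)\to\infty$. The numbers $s_i=v^\top x_i$ tend to infinity and eventually satisfy $g(s_i)\le c(x_i)\le s_i$.

For the blocks $A_k=a_kv^\top$, we have
$$C_A(y)=\inf\Big\{\sum_kg(z_k):z\in\mathbb R^t,\ \sum_kz_ka_k=y\Big\}.$$
By Lemma 7, $C_A$ determines $[a_1\cdots a_t]\in U_t$. So the memory is at least $mt$.

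**Step 4:** Suppose that $\phi$ is finite and that, for some $v$, the function $f(s)=\phi(sv)$ is not a polynomial of degree less than $2t$.

Being finite and convex, $\phi$ is continuous. The blocks $A_k=a_kv^\top$ give $\Pi_A(\xi)=\sum_kf(a_k^\top\xi)$. By Lemma 8, this determines $[a_1\cdots a_t]\in U_t$, and again the memory is at least $mt$.

**Step 5:** Suppose that $\phi$ is not a polynomial, but restricts to a polynomial of degree less than $2t$ on every line through the origin. Squared non-Euclidean norms fall in this case when $t\geq2$.

Write
$$\phi(\tau x)=\sum_{j=1}^{2t-1}\tau^j\phi_j(x).$$
By interpolation in $\tau$, each $\phi_j(x)$ is a fixed linear combination of the values $\phi(ix)$, $0\le i<2t$. So $\phi_j$ is continuous. Uniqueness of the coefficients gives $\phi_j(\tau x)=\tau^j\phi_j(x)$, and hence $\phi_j(x)=O(\|x\|_2^j)$.

Since $\phi=\sum_j\phi_j$, some $\phi_j$ is not a polynomial. Fix this $j$. If $\phi_j$ were a polynomial on every affine line, its growth would bound all these degrees by $j$. Lagrange interpolation in each coordinate would then make $\phi_j$ a polynomial. So there are $u,v\in\mathbb R^r$ such that
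$$f(s)=\phi_j(u+sv)$$
is not a polynomial. Let $\beta_k$ and $I_k$ be given by Lemma 9 for this $f$.

Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^m$, and consider the blocks
$$A_k=\tau_k(\mathbf e_1u^\top+a_kv^\top),$$
subject to
$$\tau_k>0,\qquad a_{k,2}=\beta_k,\qquad a_{k,1}\in I_k,\qquad a_{k,1}+a_{k,i}\in I_k\quad(3\le i\le m).$$
The free parameters $\tau_k$ and $a_{k,i}$, $i\ne2$, range over a nonempty open subset of $\mathbb R^{mt}$.

The function $\Pi_A$ determines the coefficient of $\tau^j$ in $\Pi_A(\tau\xi)$, namely $\sum_k\phi_j(A_k^\top\xi)$. At $\xi=\mathbf e_1+s\mathbf e_2$, this coefficient equals
$$\sum_k\tau_k^j\,f(\beta_ks+a_{k,1}),$$
which determines all $\tau_k$ and $a_{k,1}$ by Lemma 9. At $\xi=\mathbf e_1+\mathbf e_i+s\mathbf e_2$, with $i\ge3$, it equals
$$\sum_k\tau_k^j\,f(\beta_ks+a_{k,1}+a_{k,i}),$$
which then determines all $a_{k,i}$. So $\Pi_A$ determines all $mt$ parameters, and (ii) follows. ∎

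### E. Proof of Theorem 5

We combine (F4) with the antipodal argument used for nonlinear widths in [18]. Let $q\in[1,\infty]$ be the exponent conjugate to $p$, so that $q$ is not an even integer. Fix $t$, and put $h_B(\xi)=\|B^\top\xi\|_q$.

The map $B\mapsto h_B$ is injective on $U_t$. For $q<\infty$, this is Lemma 8 with $f(s)=|s|^q$. For $q=\infty$, it holds because $h_B$ is the support function of $K_B$.

Choose a sphere $\Sigma$ in $\mathbb R^{m\times t}$ contained in $U_t$, and let $B'$ denote the antipode of $B\in\Sigma$. By compactness and injectivity,
$$\mu=\min_{B\in\Sigma}\max_{\|\xi\|_2=1}|h_B(\xi)-h_{B'}(\xi)|>0,\qquad M=\max_{B\in\Sigma}\max_{\|\xi\|_2=1}h_B(\xi)<\infty.$$
Fix $0<\eta<\mu/M$. The dual norm $\|\cdot\|_*$ of $C=\|\cdot\|_{(d)}$ lies between $K^{-1}\|\cdot\|_q$ and $\|\cdot\|_q$. For all large $d$, (F4) gives $T\in\mathbb R^{d\times t}$ with
$$h_B(\xi)\le\|TB^\top\xi\|_*\le(1+\eta)h_B(\xi)\quad\text{for all }B,\xi.\tag{9}$$

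Suppose that there is a summary $S$ with $N<mt$. By (F3), some $B\in\Sigma$ satisfies $S(BT^\top)=S(B'T^\top)$. Lemma 2 gives $C_{BT^\top}=C_{B'T^\top}$.

By Lemma 1, the conjugate of $C_{BT^\top}$ is zero on $\{\xi:\|TB^\top\xi\|_*\le1\}$ and infinite elsewhere. Hence $\|TB^\top\xi\|_*=\|T(B')^\top\xi\|_*$ for all $\xi$. By (9), $|h_B-h_{B'}|\le\eta M<\mu$ on the unit sphere, a contradiction.

So the memory is at least $mt$ for all large $d$. Since $t$ was arbitrary, the theorem follows. ∎

### F. Proof of Proposition 6

(i) The product of the stagewise optimal couplings shows that the law of the noise trajectory lies in $\mathbb B^C_{t\varepsilon}(\widehat{\mathbb P}^{\otimes t})$. Up to a deterministic translation, $x_t$ is the image of this trajectory under the matrix $A$ with blocks $F_{t-1}\cdots F_{k+1}D_k$, $0\le k<t$. Unrolling (5) gives $\Pi_t=\Pi_A$. Translations preserve displacements, so (3) proves the claim.

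(ii) If $c(x)=0$, then $x\in\partial c^*(0)$. This set is $\{0\}$, because the polynomial $c^*$ is minimal at the origin. So $C$ vanishes only at the origin.

For such a lower semi-continuous cost and a continuous $\mathbb P$-integrable loss $\ell$, the duality theorem of Blanchet and Murthy, recalled in [1, Section II-B], states that
$$\sup_{\mathbb Q\in\mathbb B^C_{t\varepsilon}(\mathbb P)}\mathbb E_{\mathbb Q}\ell=\inf_{\lambda\ge0}\ \lambda t\varepsilon+\mathbb E_{\mathbb P}\Big[\sup_z\ \ell(w+z)-\lambda C(z)\Big].$$
By monotone convergence, the infimum may be restricted to $\lambda>0$. Apply this with $\mathbb P=\widehat{\mathbb P}^{\otimes t}$ and the loss composed with the dynamics. The formula follows from
$$\sup_z\ a_i^\top Az-\lambda C(z)=\lambda\Pi_t(a_i/\lambda).$$

(iii) Define a linear operator on $V$ by $(\mathcal T\Pi)(\xi)=\rho\,\Pi(F^\top\xi/\rho)$. Since $(F/\rho)^k\to0$, its powers decay geometrically. So (6) has a unique solution, given by the Neumann series
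$$\Pi(\xi)=\sum_{k\ge0}\omega_k\,c^*\big((F^kD)^\top\xi/\omega_k\big),\qquad\omega_k=(1-\rho)\rho^k.$$

The weighted cost $\sum_{k<t}\omega_kc(w_{t-1-k})$ is admissible and has a polynomial conjugate. For this cost, the product coupling from (i) costs at most $\varepsilon\sum_{k<t}\omega_k\le\varepsilon$. Apply Theorem 3(i), regarding the whole trajectory as one stage. It shows that the law of $x_t$ lies in $\mathbb B^{R_t^*}_\varepsilon(\widehat{\mathbb P}_t)$, where $R_t$ is the sum of the first $t$ terms of the series.

Since $c^*\ge0$, we have $R_t\le\Pi$, and hence $R_t^*\ge\Pi^*$. Therefore $\mathbb B^{R_t^*}_\varepsilon(\widehat{\mathbb P}_t)\subseteq\mathbb B^{\Pi^*}_\varepsilon(\widehat{\mathbb P}_t)$. ∎
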